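# Where Three Clusters Meet: Optimal Clustering for Differences-in-Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Differences-in-Neighbors (DN) estimator of Peng, Ye and Zheng has been paired with clusterings that cut few edges, which is the right goal for the difference in means (DM). We ask which clusterings are best for DN, and whether another estimator can then beat it. The bias of DN comes only from neighborhoods in which three or more clusters meet. We determine the best error over all clusterings for every order of DN on $D$-dimensional lattice networks. With $n$ the number of units divided by the degree, the best RMSE of DN is $n^{-2/(D+2)}$ for $D\ge3$, the square of that of DM. The optimal clusters are thin nested frames of many sizes. On every planar network of bounded degree, a similar clustering makes DN exactly unbiased with nearly parametric variance. Finally, for every $D\ge2$ we find a range of treatment probabilities in which DN is minimax among all estimators and all fixed clusterings, while DM and all unbiased estimators are polynomially worse. For $D=2$ we obtain the minimax rate at every treatment probability between $1/n$ and $1/2$.

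## 1 Introduction

When one unit's treatment affects the outcomes of its neighbors, experimenters often partition the network and randomize whole clusters. The usual advice is to make clusters of similar size with few edges between them. This advice is derived for DM, which pays a bias on every cut edge.

Peng, Ye and Zheng [1] propose DN, which credits each treatment with the outcomes of the units that it can affect. It is the first-order member of a Taylor hierarchy running from DM to the Horvitz–Thompson (HT) estimator. They bound its clustered bias by squared counts of cut edges, and they run it on conventional clusterings.

This leaves the design question open. *What should the clusters look like if the analysis will use DN, and is the resulting experiment ever the best clustered experiment available?*

### 1.1 Contributions

**1. The design criterion.** The worst-case bias of DN is exactly a count of *junctions*, where a unit and two of its neighbors lie in three different clusters. A boundary between two clusters causes no bias, whatever the outcome functions.

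**2. Optimal clusterings.** On lattices, we determine the best mean squared error (MSE) of DN of every order, up to constants, uniformly in the degree and the smoothness (Theorem 1). At fixed smoothness, order $k$ raises the error rate of DM to the power $k+1$. This continues until $k=D/2$, where the rate is parametric up to a necessary logarithm. Clusters of comparable sizes cannot achieve these rates.

**3. Minimax optimality.** When few clusters are treated, as in the early stage of a launch, we prove a lower bound for all clusterings and all estimators. DN attains it in a range where neither DM nor any unbiased estimator can (Theorem 2). For example, let $D=2$ and let the treatment probability be $n^{-1/3}$. The minimax MSE is then $n^{-2/5}$, while the best clusterings for DM and for HT both give $n^{-1/3}$.

**4. Planar networks.** Every planar network of bounded degree has a clustering under which DN is exactly unbiased with variance $O(\log N/N)$ (Theorem 3).

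We work in the design class of [1], with a fixed partition and independent cluster assignments. At treatment probability $1/2$, HT already attains MSE $O(1/n)$ on lattices [2]. Theorem 1 therefore identifies how low an order suffices, and the strict improvement over HT is in Theorem 2. For $D\ge3$ the minimax rate above the range in Theorem 2 remains open.

### 1.2 Related literature

**Clustered experiment design.** Ugander et al. [2] analyze HT under cluster randomization. Leung [3] optimizes the number of square clusters under decaying spatial interference, and Viviano et al. [4] optimize the partition for DM. Eichhorn et al. [5] combine clustering with low-order estimators closely related to DN. Their bounds already distinguish units that meet few clusters from units that meet many, and they use these upper bounds to choose among candidate clusterings. We optimize over all partitions and prove matching lower bounds.

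**Minimax theory.** Kandiros, Harshaw and Sävje [6] and Karwa and Airoldi [7] develop design-based minimax theory. Designs that randomize the partition [8], or use no partition, fall outside our lower bounds. On regular graphs of restricted growth, [7] obtains the rate $(d+1)/\text{budget}$ for a sufficiently large treatment budget, which corresponds to $1/(np)$ here. Theorem 2 thus also measures the cost of committing to one clustering.

**Waists and dissections.** Karasev [9] and Matdinov [10] prove that a coloring of a cube with no high-order junction has a large color class. Our Lemma 3 extends this to colorings with junctions, following Karasev's version of Gromov's filling method [11]. Lemma 4 controls sums of squared interface sizes instead. Our constructions draw on nested dissection [12] and tree-partitions [13].

## 2 Problem Formulation

### 2.1 Clustered experiments

Let $G$ be a graph on $N$ units with maximum degree $d$. Unit $i$ has neighbors $\mathcal N_i$, and $\mathcal N_i^+=\mathcal N_i\cup\{i\}$. Its outcome $Y_i=f_i(z)$ depends only on the treatments in $\mathcal N_i^+$. The target is
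$$\mathrm{ATE}=\frac1N\sum_i\big(f_i(\vec1)-f_i(\vec0)\big).$$

A *clustering* $\mathcal C$ is any partition of the units. Each cluster $C$ receives an independent treatment $z_C\sim\mathrm{Bernoulli}(p)$, where $p\le1/2$. Let $C(i)$ be the cluster of $i$, and let $\mathcal S_i$ be the set of clusters meeting $\mathcal N_i^+$.

### 2.2 Outcome model

Let $\mathcal F$ contain all outcome functions with $|f_i|\le1$. Write $f_i^a$ for $f_i$ with $z_i=a$. Let $\mathcal F_k(\epsilon)\subset\mathcal F$ contain those for which every mixed difference of $f_i^a$ in $k+1$ distinct neighbors is at most $\epsilon$ in absolute value. For $k=1$ this is the $\epsilon$-smoothness of [1]. We put $\kappa=\epsilon d^{k+1}$.

### 2.3 Lattice networks

Write $\Gamma_m=\{0,\dots,m-1\}^D$. The *lattice network* has units $\Gamma_M$, and two units are adjacent if their sup-distance is at most $r$, where $r\ge1$ is an integer and $M\ge2r+1$. Thus $d=(2r+1)^D-1$. Its effective size is
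$$n=N/d.$$
The case $D=1$ is the ring of [1], cut open. The cases $D=2$ and $D=3$ model spatial and spatio-temporal interference. Unless stated otherwise, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $D$.

## 3 The Clustered DN Estimator

Let $\eta_C=z_C/p-(1-z_C)/(1-p)$. The estimator of order $k$ is
$$\hat\tau_k=\frac1N\sum_iY_i\sum_{\substack{\sigma\subset\mathcal S_i\setminus\{C(i)\}\\|\sigma|\le k}}\left(\frac{z_i}{p}(1-p)^{|\sigma|}-\frac{1-z_i}{1-p}(-p)^{|\sigma|}\right)\prod_{C\in\sigma}\eta_C. \tag{1}$$
Here $\hat\tau_0$ is DM and $\hat\tau_1$ is the clustered DN estimator of [1]. If $|\mathcal S_i|\le k+1$, the weight on $Y_i$ is its HT weight.

### 3.1 Summary of Guarantees

**Theorem 1.** *Consider the lattice network with $p=1/2$. Let $0\le k\le D$, $0<\kappa\le1$ and $\Lambda=n\kappa^2$. If $k=0$, assume $\Lambda\ge1$. Then*
$$\min_{\mathcal C}\sup_{f\in\mathcal F_k(\epsilon)}\mathsf E(\hat\tau_k-\mathrm{ATE})^2\asymp\frac1n\times\begin{cases}(1+\Lambda)^{(D-2k)/(D+2)}&D>2k,\\ \log(2+\Lambda)&D=2k,\\ 1&D<2k.\end{cases}$$
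*If $D\le2k$, some clustering makes $\hat\tau_k$ unbiased on all of $\mathcal F$, with variance at most of the displayed order for $\Lambda=n$.*

| | DM, best clustering | DN, comparable cluster sizes | DN, best clustering |
|---|---|---|---|
| $D=1$ | $n^{-1/3}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $D=2$ | $n^{-1/4}$ | $\gtrsim n^{-2/5}$ | $(\log n/n)^{1/2}$ |
| $D\ge3$ | $n^{-1/(D+2)}$ | $\gtrsim n^{-2/(D+3)}$ | $n^{-2/(D+2)}$ |

*Table 1: Worst-case RMSE at $\kappa=1$. The middle column is for $r=1$, and its lower bounds are proved in Section 5.2.*

On the ring, the analysis in [1] gives DN an RMSE of order $N^{-1/3}$. In fact intervals of length $2r$ already make DN unbiased there.

The next result allows any estimator. Define
$$R_{\rm DM}=(np)^{-\frac2{D+2}},\qquad R_{\rm DN}=(np^{3/2})^{-\frac4{D+3}},\qquad R_{\rm HT}=(np^2)^{-1},$$
$$p_1=n^{-\frac{D+1}{2D+3}}\ <\ p_2=n^{-\frac{D-1}{2D}}.$$
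We have $R_{\rm DN}\le R_{\rm DM}$ exactly when $p\ge p_1$, and $R_{\rm DN}\le R_{\rm HT}$ exactly when $p\le p_2$.

**Theorem 2.** *Consider the lattice network with $D\ge2$ and $1/n\le p\le1/2$. Measure risk by worst-case MSE over $\mathcal F$.*

*(a) Under every clustering, every estimator has risk $\gtrsim\min\{R_{\rm DM},R_{\rm DN},R_{\rm HT}\}$. DM has risk $\gtrsim R_{\rm DM}$, and every unbiased estimator has risk $\gtrsim\min\{1,R_{\rm HT}\}$.*

*(b) With suitable clusterings, DM has risk $\lesssim R_{\rm DM}$, and DN has risk $\lesssim R_{\rm DN}$ for $p_1\le p\le p_2$. Hence DM is rate-minimax for $p\le p_1$, and DN is rate-minimax for $p_1\le p\le p_2$.*

*(c) If $D=2$, then with suitable clusterings HT has risk $\lesssim R_{\rm HT}$, and DN is unbiased with risk $\lesssim R_{\rm HT}\,(1+\log n/\log(1/p))$.*

In the plane the minimax risk is therefore
$$\min\big\{(np)^{-1/2},\ (np^{3/2})^{-4/5},\ (np^2)^{-1}\big\}$$
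up to constants. DN attains this rate at $p=n^{-\gamma}$ for every fixed $0<\gamma\le3/7$.

**Theorem 3.** *Every planar graph with $N\ge2$ units and maximum degree $d$ has a clustering under which DN is unbiased on $\mathcal F$, with variance at most $c(d)\log N/(Np^2)$.*

Section 4 proves the upper bounds for lattices, and Section 5 proves the lower bounds. Theorem 3 is proved in Appendix A.5.

### 3.2 Bias

Let $NJ_k$ be the number of pairs $(i,A)$ such that $A\subset\mathcal N_i$, $|A|=k+1$, and the units of $A\cup\{i\}$ lie in $k+2$ different clusters.

**Proposition 1.** *On any graph, a unit with $|\mathcal S_i|\le k+1$ contributes no bias to $\hat\tau_k$. If $\kappa\le1$, then*
$$\sup_{f\in\mathcal F_k(\epsilon)}|\mathsf E\hat\tau_k-\mathrm{ATE}|=\big((1-p)^{k+1}+p^{k+1}\big)\,\epsilon J_k.$$

*Proof.* We follow the Taylor argument of [1]. Let $F^a(w)$ be the mean of $f_i$ when $C(i)$ receives $a$ and the other clusters are independent $\mathrm{Bernoulli}(w)$. Write $\Delta_\sigma$ for the mixed difference in the clusters $\sigma\subset\mathcal S_i\setminus\{C(i)\}$. The $j$th Taylor coefficient of $F^a$ at $w$ is $\sum_{|\sigma|=j}\mathsf E_w\Delta_\sigma f_i^a$.

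Multiplying by $\eta_C$ and averaging over $z_C$ takes the difference in $z_C$. So the $i$th summand of (1) has mean $P^1(1)-P^0(0)$, where $P^a$ is the Taylor polynomial of $F^a$ of degree $k$ at $p$. For some $w\in[0,1]$,
$$F^a(a)-P^a(a)=(a-p)^{k+1}\sum_{|\sigma|=k+1}\mathsf E_w\Delta_\sigma f_i^a .$$
The sum is empty if $|\mathcal S_i|\le k+1$.

Switching the units of each cluster one at a time gives $|\Delta_\sigma f_i^a|\le\epsilon\prod_{C\in\sigma}|C\cap\mathcal N_i|$. These products sum to $NJ_k$ over $i$ and $\sigma$, which proves the upper bound. Equality holds for
$$f_i^1=\epsilon\sum_{A\subset\mathcal N_i,\,|A|=k+1}\ \prod_{j\in A}z_j,\qquad f_i^0=(-1)^kf_i^1 .\qquad\square$$

### 3.3 Variance analysis

For a set $\sigma$ of clusters, let $W_\sigma=\#\{i:\sigma\subset\mathcal S_i\}$. Put $V_j=\sum_{|\sigma|=j+1}W_\sigma^2$.

**Proposition 2.** *Suppose $|\mathcal S_i|\le q$ for all $i$. Then $V_{j'}\le2^qV_j$ for $j'\ge j$, and on $\mathcal F$,*
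$$\mathrm{Var}(\hat\tau_k)\le\frac{c(q)}{N^2}\sum_{j=0}^k\frac{V_j}{p^{j+1}}.$$

*Proof.* The first claim follows from $V_j=\sum_{i,i'}\binom{|\mathcal S_i\cap\mathcal S_{i'}|}{j+1}$.

For the second, use the orthonormal basis $\phi_\sigma=\prod_{C\in\sigma}(z_C-p)/\sqrt{p(1-p)}$, which satisfies $|\phi_\sigma|\le p^{-|\sigma|/2}$. Since $\mathsf E|\eta_C|=2$ and $\mathsf E\eta_C^2\le2/p$, the $i$th summand of (1) has $L^1$ norm $O_q(1)$ and $L^2$ norm $O_q(p^{-(k+1)/2})$. Its coefficient on $\phi_\sigma$ is thus $O_q(p^{-\min(|\sigma|,k+1)/2})$, and is zero unless $\sigma\subset\mathcal S_i$. Sum over $i$, then apply Parseval's identity and the first claim. $\square$

We also need a lower bound at $p=1/2$. When $f_i\equiv1$, the term of (1) indexed by $\sigma$ equals $2\phi_\sigma$ for odd $|\sigma|$, and $2\phi_{\sigma\cup\{C(i)\}}$ for even $|\sigma|$. Keeping only the coefficients of single clusters gives, for these outcomes,
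$$\mathrm{Var}(\hat\tau_k)\ge\frac4{N^2}\sum_C|C|^2,\qquad\text{and}\qquad\mathrm{Var}(\hat\tau_k)\ge\frac{4V_0}{N^2}\ \text{ if }k\ge1. \tag{2}$$

## 4 Clustering for DN

### 4.1 From colorings to clusterings

Orient each edge of the path $\{0,\dots,m-1\}$. Every unit cube of $\Gamma_m$ then has a lowest and a highest corner. A *chain* is one of the $D!$ monotone paths between them. The chains are the top simplices of a triangulation of $[0,m-1]^D$.

Given a coloring of $\Gamma_m$, let $Z_\sigma$ count the chains on which all colors in $\sigma$ appear. Put
$$e_j=m^{-D}\sum_{|\sigma|=j+1}Z_\sigma^2,\qquad\theta_k=m^{-D}\,\#\{\text{chains with more than }k+1\text{ colors}\}.$$
Throughout this section $m=\lceil M/((2D+3)r)\rceil+1$, so that $m^D\asymp n$.

**Lemma 1.** *Each coloring of $\Gamma_m$ yields a clustering with $|\mathcal S_i|\le D+1$ for all $i$. Under it, the absolute bias of $\hat\tau_k$ is $O(\theta_k)$ on $\mathcal F$ and $O(\kappa\theta_k)$ on $\mathcal F_k(\epsilon)$, and*
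$$\mathrm{Var}(\hat\tau_k)\lesssim\frac1n\sum_{j=0}^k\frac{e_j}{p^{j+1}}.$$
*At $p=1/2$ the variance is $O(e_0/n)$.*

*Proof.* Place unit $i$ at $y_i=i/((2D+3)r)$. Give it the color of a vertex whose barycentric coordinate at $y_i$ is largest, and hence at least $1/(D+1)$. The color classes are the clusters.

On a simplex with local coordinates $t_1\ge\dots\ge t_D$, the barycentric coordinates are $1-t_1,\,t_1-t_2,\dots,t_D$. They are therefore 2-Lipschitz in the sup norm on the whole box. Since $2/(2D+3)<1/(D+1)$, the vertex chosen by any $j\in\mathcal N_i^+$ has a positive coordinate at $y_i$. So all colors in $\mathcal S_i$ appear on any chain whose simplex contains $y_i$.

Each simplex contains $O(d)$ units. Hence $W_\sigma\lesssim dZ_\sigma$, and a fraction $O(\theta_k)$ of the units have $|\mathcal S_i|>k+1$. Each such unit has a summand of $L^1$ norm $O(1)$ and contributes at most $d^{k+1}$ to $NJ_k$. Apply Propositions 1 and 2. $\square$

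### 4.2 Nested frames

For DN in the plane, the construction is easy to picture. Make one cluster from the border of a square together with the cross that divides it into four panes, and repeat inside each pane. Each frame touches only its parent and its children, so no three frames meet.

In general, fix integers $b\ge2$ and $H\ge0$. Define words
$$\omega_0=(0),\qquad\omega_g=(g,\omega_{g-1},g,\dots,\omega_{g-1},g),$$
with $b$ copies of $\omega_{g-1}$. Their lengths satisfy $b^g\le|\omega_g|\le4b^g$.

Let the *heights* $v(0),v(1),\dots$ be the periodic sequence $\omega_H,H+1,\omega_H,H+1,\dots$. Consecutive heights differ by one, and we orient each edge upward. For $g\le H$, the maximal intervals on which $v\le g$ are the copies of $\omega_g$. Let $I_g(t)$ be the copy containing $t$ if $v(t)\le g$, and $\{t\}$ otherwise.

The *level* $g$ of $x\in\Gamma_m$ is the smaller of $H$ and the $k$th largest of $v(x_1),\dots,v(x_D)$. For $k=0$ it is $H$. Give $x$ the color
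$$\big(g,\ I_g(x_1),\dots,I_g(x_D)\big).$$

**Lemma 2.** *A chain has at most $k+1$ colors unless its highest corner has $k+1$ coordinates of height $H+1$. If $b=2$ and $2^H\le m$, then*
$$\theta_k\lesssim2^{-H(k+1)},\qquad e_0\lesssim\sum_{g=0}^H2^{g(D-2k)}.$$

*Proof.* Along a chain every height rises by one, so the sum of the $k$ largest heights rises by $k$. It therefore changes in at most $k$ steps.

Consider any other step, which raises one coordinate from height $t$ to $t+1$. At least $k$ other coordinates have height at least $t+1$, and the level $g$ does not change. If $t+1\le H$, then $g\ge t+1$. The moving coordinate stays in one copy of $\omega_g$, so the color does not change. If $t+1=H+1$, the chain is of the exceptional kind.

Now let $b=2$ and $2^H\le m$. For $g\le H+1$, a period contains $O(2^{H-g})$ positions of height at least $g$. These make up a fraction $O(2^{-g})$ of $\{0,\dots,m-1\}$. This proves the bound on $\theta_k$.

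A vertex of level $g$ has $k$ coordinates of height at least $g$, so such vertices form a fraction $O(2^{-gk})$ of $\Gamma_m$. Each set $I_g(t)$ has $O(2^g)$ positions, at most three of which have height at least $g$. A color of level $g$ thus has $O(2^{g(D-k)})$ vertices. Summing class sizes over vertices bounds $e_0$. $\square$

**Upper bound in Theorem 1.** Take $b=2$ and the largest $H$ with $2^H\le\min\{m,(1+\Lambda)^{1/(D+2)}\}$. Since $\Lambda\le n$, we have $2^H\asymp(1+\Lambda)^{1/(D+2)}$. By Lemmas 1 and 2, the MSE is at most a constant times
$$\frac1n\Big(\Lambda\,2^{-2H(k+1)}+\sum_{g=0}^H2^{g(D-2k)}\Big),$$
which has the stated order in all three cases.

For exact unbiasedness, take $2^H\le m<2^{H+1}$. Then $|\omega_H|=4\cdot2^H-3\ge m$, so height $H+1$ never occurs and $\theta_k=0$. $\square$

**The DN bound in Theorem 2(c).** Take $D=2$, $k=1$, $b=\lceil p^{-1/2}\rceil$, and the least $H$ with $b^H\ge m$. Then $\theta_1=0$.

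Fix $g$ and put $t=\min\{|\omega_g|,m\}$. The colors of level $g$ correspond to $O(m^2/t^2)$ disjoint squares, and each color has $O(bt)$ vertices. Hence $e_0\lesssim b^2(H+1)$.

Every chain has exactly two colors, of consecutive levels $g$ and $g+1$. It starts in the square of the lower color and ends outside it. Only $O(t)$ chains leave a given square, so $e_1\lesssim H+1$. Lemma 1 gives variance $O((H+1)/(np^2))$, and $H\lesssim1+\log n/\log(1/p)$. $\square$

### 4.3 Bricks and tiles

When $p$ is small, a long interface between two clusters is costly, because both are rarely treated together. We split each interface into many independently treated pieces.

Fix integers $1\le s\le\ell\le m$, and orient all edges in the increasing direction. Call $x$ a *wall vertex* if some coordinate is divisible by $\ell$. Group the wall vertices into *tiles* according to $\lfloor x/s\rfloor$, and the other vertices into *bricks* according to $\lfloor x/\ell\rfloor$. Give each tile and each brick its own color. Then
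$$e_0\lesssim\ell^D,\qquad e_1\lesssim s^{D-1}/\ell,\qquad\theta_0\lesssim1/\ell,\qquad\theta_1\lesssim1/(\ell s). \tag{3}$$

To see this, note that a chain meets at most one brick, that $O(m^D/\ell)$ chains meet a wall, and that a tile has $O(s^{D-1})$ vertices. These facts give the first three bounds.

The last bound is trivial for $\ell=1$, so let $\ell\ge2$. A chain with three colors contains wall vertices $x,y$ with $\lfloor x_a/s\rfloor\ne\lfloor y_a/s\rfloor$ for some coordinate $a$. At most one of $x_a,y_a$ is divisible by $\ell$. The chain thus has one coordinate within 1 of a multiple of $s$, and a different coordinate within 1 of a multiple of $\ell$.

**Remaining upper bounds in Theorem 2.** The choices below satisfy $1\le s\le\ell\le n^{1/D}$. Rounding them down and capping them at $m$ changes only constants.

For DM, take $s=1$ and $\ell^{D+2}=np$. The risk is $O(\ell^{-2}+\ell^D/(np))=O(R_{\rm DM})$.

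For DN, Lemma 1 and (3) bound the risk by a constant times
$$\frac1{(\ell s)^2}+\frac{\ell^D}{np}+\frac{s^{D-1}}{\ell np^2}.$$
Put $\rho^2=R_{\rm DN}$, $\ell^D=np\rho^2$ and $s=1/(\rho\ell)$. All three terms equal $\rho^2$. The condition $p\ge p_1$ gives $s\ge1$. The condition $p\le p_2$ gives $s^{D-1}/\ell=\rho^2np^2\le1$, and hence $s\le\ell$.

For HT with $D=2$, take $s=\ell=p^{-1/2}$. Both coordinates of a three-colored chain lie within 1 of a multiple of $\ell$. Each tile meets $O(1)$ such chains, so $e_2\lesssim\ell^{-2}$. Since HT equals $\hat\tau_2$, Lemma 1 gives risk $O(1/(np^2))$. $\square$

## 5 Lattice Networks: Lower Bounds

### 5.1 Two inequalities for colorings

From now on all edges are oriented in the increasing direction. A $j$-simplex is a set of $j+1$ vertices of a chain. It is *rainbow* if its colors are distinct. Let $X_\sigma$ be the number of rainbow simplices with color set $\sigma$. In particular, $X_c$ is the size of color class $c$.

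**Lemma 3.** *Let $0\le k<D$. If a coloring of $\Gamma_\ell$ has $T$ rainbow $(k+1)$-simplices, then*
$$\ell^D\lesssim\ell^k\max_cX_c+\ell^{k+1}T.$$

**Lemma 4.** *Let $D\ge2$. Suppose a coloring of $\Gamma_\ell$ has $T$ rainbow triangles and no color on more than half the vertices. Divide the pairs of colors arbitrarily into heavy and light pairs, and put $B=\sum_{\rm heavy}X_\sigma$ and $Q=\sum_{\rm light}X_\sigma^2$. Then*
$$\ell^D\lesssim B^{D/(D-1)}+Q+Q^{1/(D-1)}T.$$

Both lemmas are proved in the Appendix. We apply them locally. For $1\le\ell\le m$, the grid $\Gamma_m$ contains at least $(m/2\ell)^D$ disjoint translates of $\Gamma_\ell$, which we call *windows*.

### 5.2 Proof of the lower bound in Theorem 1

Fix a clustering. Let $\rho^2$ be its worst-case MSE, and put $u=n\rho^2$.

**Step 1: $u\gtrsim1$.** If $k\ge1$, each cluster has $W_{\{C\}}\ge|C|$ and $W_{\{C\}}\gtrsim d$. Hence $V_0\gtrsim Nd$, and (2) applies. If $k=0$, then $NJ_0+\sum_C|C|^2\ge\sum_i|\mathcal N_i|\gtrsim Nd$. So either the bias is $\gtrsim\kappa\ge n^{-1/2}$, or the variance is $\gtrsim1/n$. This settles the case $D<2k$. Assume from now on that $D\ge2k$.

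**Step 2: pass to a coloring.** Let $\nu=\lceil r/2\rceil$ and $m=\lfloor M/\nu\rfloor$, so that $\nu^D\asymp d$ and $m^D\asymp n$. For each $x\in\Gamma_m$, independently pick a uniform representative from the block $\nu x+\Gamma_\nu$. Color $x$ by the cluster of its representative.

The representatives of a simplex are pairwise adjacent in $G$. So the number $T$ of rainbow $(k+1)$-simplices has mean at most $NJ_k\nu^{-D(k+2)}$. Also,
$$\mathsf E\sum_cX_c^2\le m^D+\nu^{-2D}\sum_C|C|^2 .$$
By Proposition 1, (2), Step 1 and Markov's inequality, some choice of representatives satisfies
$$T\lesssim n\rho/\kappa,\qquad\sum_cX_c^2\lesssim nu. \tag{4}$$

**Step 3: find large colors at every scale.** Let $L=c_0\min\{m,(\kappa/\rho)^{1/(k+1)}\}$ for a small constant $c_0$, and let $1\le\ell\le L$. By (4), at least half the windows contain only
$$O(\ell^D\rho/\kappa)=O(c_0^{k+1}\ell^{D-k-1})$$
rainbow $(k+1)$-simplices. By Lemma 3, each of these windows contains $\gtrsim\ell^{D-k}$ vertices of one color. Assign the window to that color, and let $a_{c,\ell}$ count the windows assigned to $c$. Then
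$$\sum_ca_{c,\ell}\gtrsim n/\ell^D,\qquad a_{c,\ell}\,\ell^{D-k}\lesssim X_c. \tag{5}$$

**Step 4: conclude.** Let $D>2k$. Since $a_{c,\ell}^2\ge a_{c,\ell}$, (4) and (5) with $\ell=\lfloor L\rfloor$ give $u\gtrsim L^{D-2k}$. By Step 1 this also holds when $L<1$. Now
$$L\asymp\min\{n^{1/D},\ (\Lambda/u)^{1/(2k+2)}\},\qquad\Lambda\le n.$$
Either value of the minimum yields $u\gtrsim\Lambda^{(D-2k)/(D+2)}$.

Let $D=2k$. By (5), $a_{c,\ell}\ell^{2k}\lesssim X_c\ell^k$, and $a_{c,\ell}=0$ unless $\ell^k\lesssim X_c$. Summing over powers of two $\ell\le L$ gives $\sum_\ell a_{c,\ell}\ell^{2k}\lesssim X_c^2$. Summing over $c$ then gives $u\gtrsim\log L$. With Step 1 and the formula for $L$, this implies $u\gtrsim\log(2+\Lambda)$. $\square$

**Clusters of comparable sizes.** Let $r=1$, $\kappa=1$ and $1\le k<D$, and suppose all cluster sizes agree within a factor of two. Steps 1–3 apply, with blocks consisting of single units. They give $u\gtrsim\max_C|C|\gtrsim L^{D-k}$, and hence
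$$\rho^2\gtrsim n^{-2(k+1)/(D+k+2)}.$$
This is polynomially larger than the optimum in Theorem 1.

### 5.3 Proof of Theorem 2(a)

We use one statistical lemma, proved in Appendix A.4.

**Lemma 5.** *Let $w_\sigma\ge0$ be known weights and $\vartheta_\sigma\in\{\pm1\}$ unknown signs. A random assignment, whose law does not depend on $\vartheta$, reveals a set of signs. Each sign is revealed with probability $\pi\le1/2$, with arbitrary dependence. Suppose an estimator of $\sum w_\sigma\vartheta_\sigma$ has MSE at most $\rho^2$ for all $\vartheta$. Then the indices can be divided so that*
$$\sum_{\rm heavy}w_\sigma\lesssim\rho,\qquad\sum_{\rm light}w_\sigma^2\lesssim\pi\rho^2.$$
*If the estimator is unbiased, all indices can be taken light.*

Fix a clustering and an estimator of risk $\rho^2$, and put $u=n\rho^2$. We may assume that $\rho$ is below a small constant, since otherwise all the claims hold.

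**Step 1: three subproblems.** Let $m=\lfloor(M-1)/r\rfloor+1$, and color $x\in\Gamma_m$ by the cluster of unit $rx$. For each simplex choose a unit cube containing it, with lowest corner $x$, and assign the simplex to all units in $rx+\Gamma_r$.

Fix $j\in\{0,1,2\}$. For a small constant $c_0$, define
$$f_i(z)=c_0\sum_A\vartheta_{\sigma(A)}\prod_{y\in A}z_{ry}.$$
The sum is over the rainbow $j$-simplices $A$ assigned to $i$, and $\sigma(A)$ is the color set of $A$. There are $O(1)$ terms and each $ry$ lies in $\mathcal N_i^+$, so $f\in\mathcal F$.

The ATE equals $(c_0r^D/N)\sum_\sigma X_\sigma\vartheta_\sigma$. The data depend on $\vartheta_\sigma$ only when all clusters in $\sigma$ are treated, which has probability $p^{j+1}$. Lemma 5 divides the sets of $j+1$ colors so that
$$\sum_{\rm heavy}X_\sigma\lesssim n\rho,\qquad\sum_{\rm light}X_\sigma^2\lesssim nu\,p^{j+1}. \tag{6}$$
Recall that $X_\sigma\le X_\sigma^2$. For $j=0$, since $\sum_cX_c=m^D$ and $\rho$ is small, (6) gives $up\gtrsim1$. For $j=2$, it shows that there are $O(n(\rho+up^3))$ rainbow triangles.

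**Step 2: choose a window.** Let $\ell=\lceil(A_0up)^{1/D}\rceil$ for a large constant $A_0$. Since $up\le n\rho^2$, we have $\ell\le m$ when $\rho$ is small enough. By Markov's inequality, some window satisfies all of the following, with constants independent of $A_0$:

- The heavy colors occupy $O(\rho\ell^D)$ vertices.
- The squared sizes of the light colors sum to $O(up\,\ell^D)=O(\ell^{2D}/A_0)$.
- $B\lesssim\rho\ell^D$, $\ Q\lesssim up^2\ell^D$, and $T\lesssim(\rho+up^3)\ell^D$.

The first two properties ensure that no color occupies more than half the window.

**Step 3: apply Lemma 4.** Since $\ell^D\asymp up$, we obtain
$$1\lesssim(\rho^Dup)^{\frac1{D-1}}+up^2+(\rho^{D-1}u^2p^3)^{\frac1{D-1}}+(u^{D+1}p^{3D})^{\frac1{D-1}}. \tag{7}$$
At least one term is $\gtrsim1$. The first three terms give $\rho^2\gtrsim R_{\rm DM}$, $\rho^2\gtrsim R_{\rm HT}$ and $\rho^2\gtrsim R_{\rm DN}$, respectively. The fourth also gives $\rho^2\gtrsim R_{\rm HT}$, because $3D\ge2(D+1)$.

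For an unbiased estimator there are no heavy sets, so the first and third terms of (7) are absent.

For DM, take $j=1$ and all signs positive. Since $\mathsf E[\eta_{C(i)}z_Cz_{C'}]\le p$ for $C\ne C'$, the absolute bias is at least half the ATE. Hence $\sum_{|\sigma|=2}X_\sigma\lesssim n\rho$, and all pairs may be declared heavy. Then $Q=0$, and only the first term of (7) remains. $\square$

## A Proofs

### A.1 Filling in the grid

We use cochains modulo 2 on the cubical complex of $\Gamma_\ell$. Write $\partial^*$ for the coboundary and $|\alpha|$ for the size of the support of $\alpha$. The next lemma is a discrete form of the Federer–Fleming deformation [14].

**Lemma 6.** *(a) There is a random linear map $h$, lowering degree by one, such that $\partial^*h\gamma=\gamma$ for every cocycle $\gamma$ of positive degree, and $\mathsf E|h\alpha|\lesssim\ell|\alpha|$ for every cochain $\alpha$.*

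*(b) Every cocycle $\gamma$ of degree $1\le j<D$ equals $\partial^*\beta$ for some $\beta$ with $|\beta|\lesssim|\gamma|^{1+1/(D-j)}$.*

*Proof.* Fix an integer $1\le\lambda\le\ell$. Independently in each coordinate $s$, mark the vertices of the path that lie in a uniformly random residue class modulo $\lambda$.

Let $\Pi_s$ send a vertex to the nearest marked vertex, with ties broken to the left. Let it send an edge to the path joining the images of its ends. Let $K_s$ send a vertex to the path joining it to its image, and send edges to zero. Then $\Pi_s$ is a chain map and $\partial K_s+K_s\partial=I+\Pi_s$. Put
$$\Pi=\bigotimes_s\Pi_s,\qquad K=\sum_s\Pi_1\otimes\dots\otimes\Pi_{s-1}\otimes K_s\otimes I\otimes\dots\otimes I,\qquad h=K^\top.$$
Telescoping and transposing give $\partial^*h+h\partial^*=I+\Pi^\top$.

For a cell $F$ of the path, $|K_s^\top F|\le2\lambda$. Also $\mathsf E|\Pi_s^\top F|\le2$. Indeed, a vertex is marked with probability $1/\lambda$ and then has at most $2\lambda$ preimages, while an edge lies in the image of at most one edge. By independence, $\mathsf E|h\alpha|\lesssim\lambda|\alpha|$.

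If $\lambda=\ell$, each path has one marked vertex, so $\Pi^\top$ vanishes in positive degrees. This proves (a).

For (b), assume $\gamma\ne0$ and put $\lambda=\lceil(3|\gamma|)^{1/(D-j)}\rceil$. If $\lambda>\ell$, use (a). Otherwise, $\Pi^\top$ kills a $j$-cell unless all its $D-j$ vertex factors are marked. So $\Pi^\top\gamma=0$ with probability at least $2/3$. By Markov's inequality, some such outcome also has $|h\gamma|\lesssim\lambda|\gamma|$. Take $\beta=h\gamma$. $\square$

Now fix a coloring. For a set $\sigma$ of $j+1$ colors and a $j$-cell $F$, let $\alpha_\sigma(F)$ be the parity of the number of $j$-simplices in $F$ with color set $\sigma$. Then $|\alpha_\sigma|\le X_\sigma$, the cochain $\alpha_c$ is the indicator of color $c$, and
$$\partial^*\alpha_\sigma=\sum_{c\notin\sigma}\alpha_{\sigma\cup\{c\}}. \tag{8}$$
This is the count in Sperner's lemma. A $(j+1)$-simplex has an odd number of facets with color set $\sigma$ exactly when it is rainbow and its colors include $\sigma$. Facets interior to a $(j+1)$-cell are counted twice.

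### A.2 Proof of Lemma 3

By Lemma 6(a), we can fix one realization of $h$ with $\sum_{|\sigma|=k+2}|h\alpha_\sigma|\lesssim\ell T$. Put $\beta_\sigma=h\alpha_\sigma$ for these sets. For $|\sigma|=k+1,k,\dots,1$ in turn, define
$$\gamma_\sigma=\alpha_\sigma+\sum_{c\notin\sigma}\beta_{\sigma\cup\{c\}}.$$
When $|\sigma|\ge2$, use Lemma 6(a) afresh to choose $\beta_\sigma$ with $\partial^*\beta_\sigma=\gamma_\sigma$ and $|\beta_\sigma|\lesssim\ell|\gamma_\sigma|$.

This requires $\gamma_\sigma$ to be a cocycle. For $|\sigma|=k+1$, linearity and (8) give $\gamma_\sigma=\alpha_\sigma+h\partial^*\alpha_\sigma$, whose coboundary is zero. For smaller $\sigma$,
$$\partial^*\gamma_\sigma=\sum_{c\notin\sigma}\big(\alpha_{\sigma\cup\{c\}}+\gamma_{\sigma\cup\{c\}}\big)=0,$$
because each $\beta_{\sigma\cup\{c,c'\}}$ occurs twice.

In particular, each $\gamma_c$ is a constant function. The same cancellation gives $\sum_c\gamma_c=\sum_c\alpha_c=1$, so $\gamma_c\equiv1$ for some $c$. For this color, let $b_j$ be the sum of $|\beta_\sigma|$ over the sets $\sigma\ni c$ of size $j+1$. Each vertex lies in $O(1)$ simplices, so
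$$\ell^D\le X_c+b_1,\qquad b_j\lesssim\ell(X_c+b_{j+1})\quad(1\le j\le k),\qquad b_{k+1}\lesssim\ell T.$$
Substituting these bounds in turn proves the lemma. $\square$

### A.3 Proof of Lemma 4

For a pair $\sigma$, put $t_\sigma=|\partial^*\alpha_\sigma|$. By (8), $\sum_\sigma t_\sigma\le3T$. For a heavy pair, let $\alpha'_\sigma=\alpha_\sigma$. For a light pair, let $\alpha'_\sigma$ be a cochain of smallest support with the same coboundary as $\alpha_\sigma$. Light pairs then satisfy
$$|\alpha'_\sigma|\lesssim X_\sigma^{2/D}\,t_\sigma^{(D-1)/D}.$$
For $D=2$, this holds because $|\alpha'_\sigma|\le X_\sigma$, and $\alpha'_\sigma=0$ when $t_\sigma=0$. For $D\ge3$, Lemma 6(b) gives $|\alpha'_\sigma|\lesssim t_\sigma^{(D-1)/(D-2)}$. Take the geometric mean of this bound and $|\alpha'_\sigma|\le X_\sigma$, with weights $(D-2)/D$ and $2/D$.

Hölder's inequality now gives
$$P:=\sum_\sigma|\alpha'_\sigma|\lesssim B+Q^{1/D}T^{(D-1)/D}.$$

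For a light pair, $\alpha_\sigma+\alpha'_\sigma$ is a cocycle. By Lemma 6(b) it equals $\partial^*\beta_\sigma$ with $|\beta_\sigma|\lesssim X_\sigma^{D/(D-1)}\le X_\sigma^2$. For a heavy pair, put $\beta_\sigma=0$.

By (8), the function $\gamma_c=\alpha_c+\sum_{c'\ne c}\beta_{\{c,c'\}}$ has coboundary $\sum_{c'\ne c}\alpha'_{\{c,c'\}}$. By Lemma 6(b) again, $\gamma_c$ is constant outside a set of size $O(|\partial^*\gamma_c|^{D/(D-1)})$.

Let $U$ be the union of these sets and of the supports of all the $\beta_\sigma$. Since $\sum_c|\partial^*\gamma_c|\le2P$, we have $|U|\lesssim Q+P^{D/(D-1)}$. Outside $U$ every color indicator is constant, so all vertices outside $U$ have the same color. Hence $|U|\ge\ell^D/2$, and the bound on $P$ finishes the proof. $\square$

### A.4 Proof of Lemma 5

Give the signs the uniform prior. Unrevealed signs remain independent and uniform given the data, so $(1-\pi)\|w\|_2^2\le\rho^2$.

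Suppose first that the estimator is unbiased. The variables $\vartheta_\sigma\mathbf1\{\sigma\text{ revealed}\}/\sqrt\pi$ are orthonormal, and their inner products with the estimator are $w_\sigma/\sqrt\pi$. Bessel's inequality gives $\|w\|_2^2/\pi\le\rho^2+\|w\|_2^2$, so $\|w\|_2^2\le2\pi\rho^2$. These two initial bounds also follow from [7, Theorem 4.1.2].

For a general estimator, we claim that
$$\langle w,\mu\rangle\le16\rho\qquad\text{whenever }0\le\mu_\sigma\le1\text{ and }\pi\|\mu\|_2^2\le1. \tag{9}$$
Compare the uniform prior with independent signs of means $\mu_\sigma$. The Kullback–Leibler divergence of the latter data law from the former is at most $\pi\|\mu\|_2^2\le1$. By Pinsker's inequality, their total variation distance is at most $1/\sqrt2$.

Under either prior, the estimator is within root mean square distance $\rho+\|w\|_2\le3\rho$ of the prior mean of the target. Thresholding it at $\langle w,\mu\rangle/2$ gives a test whose two error probabilities sum to at most $72\rho^2/\langle w,\mu\rangle^2$. This sum is at least $1-1/\sqrt2$, which proves (9).

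Declare the $\lfloor1/\pi\rfloor$ largest weights heavy, or all the weights if there are fewer. Applying (9) to their indicator gives $\sum_{\rm heavy}w_\sigma\le16\rho$. Every light weight is then at most $32\pi\rho$.

Put $a^2=\sum_{\rm light}w_\sigma^2$. If $a>32\sqrt\pi\rho$, then $\mu=w\mathbf1_{\rm light}/(a\sqrt\pi)$ is admissible in (9). This gives $a\le16\sqrt\pi\rho$, a contradiction. $\square$

### A.5 Proof of Theorem 3

We use the following result of Lipton and Tarjan [15]. Given a planar graph on $t$ vertices with nonnegative vertex weights, and $0<\zeta\le1$, one can delete $O(\sqrt{t/\zeta})$ vertices so that each remaining component carries at most a fraction $\zeta$ of the total weight. Constants in this proof depend on $d$.

Call two units *close* if their distance is at most two. Each unit is close to at most $\Delta=d^2+1$ units, itself included. We recursively process pairs $S\subset U$, starting with $S=\emptyset$ and $U$ the set of all units.

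Given $(U,S)$, let $S^+$ contain the units of $U$ that are close to $S$. Apply the separator result twice to the subgraph induced by $U$ and its neighbors. This deletes a set $X_0$ of $O(\sqrt{|U|})$ vertices, after which each component contains at most $|U|/2$ units of $U$ and at most $|S^+|/(4\Delta^2)$ units of $S^+$.

Let $X$ contain the units of $U$ within distance one of $X_0$, and make $C=S\cup X$ a cluster. Divide $U\setminus C$ into sets $U'$ according to these components. Let $S'$ contain the units of $U'$ that are close to $C$, and process each $(U',S')$ with $U'$ nonempty. The recursion has depth at most $\log_2N$.

Units in different sets $U'$ are not close, since a path of length at most two between them would lie in the subgraph and avoid $X_0$. So any two close units lie in one cluster, or in a parent cluster and its child. The units of $\mathcal N_i^+$ are pairwise close, and a tree contains no triangle. Hence $|\mathcal S_i|\le2$, and DN is unbiased by Proposition 1.

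Every unit of $S'$ lies in $S^+$ or is close to $X$. Therefore
$$\sum_{U'}|S'|^2\le\frac{2|S^+|^2}{4\Delta^2}+2\Delta^2|X|^2\le\tfrac12|S|^2+O(|U|).$$
The sets $U$ at a given depth are disjoint. By induction, $\sum|S|^2=O(N)$ at every depth, and so $\sum|C|^2=O(N)$ at every depth. Since $W_{\{C\}}\le(d+1)|C|$, we obtain $V_0=O(N\log N)$. Proposition 2 with $q=2$ gives the variance bound. $\square$
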